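\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\rI}{\rho_{\mathrm{ind}}}
\newcommand{\rP}{\rho_{\mathrm{PRDS}}}
\newcommand{\rA}{\rho_{\mathrm{all}}}
\title{How far can anchoring go?\\ Sharp asymptotic limits for Anchored-BH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Anchored-BH \citep{Ramdas2026} enlarges the Benjamini--Hochberg (BH) rejection set by adding a freely chosen auxiliary e-value to each of BH's local certificates. We determine how many rejections the best such choice can secure with probability tending to one. The p-values are i.i.d.\ from a concave distribution with a uniform component, under which BH rejects a positive fraction. Let $\delta$ be the larger of this fraction and the identifiable nonnull proportion.
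(i) Suppose the auxiliary e-values are valid for independent superuniform nulls and the output consists of the smallest p-values. Then the best anchor matches the better of two simple rules: pad BH by a share $\alpha\delta$ of the output, or run BH at level $\alpha\delta/(1-\delta)$. So when $\delta\le1/2$, no anchor secures additions exceeding a share $\alpha/2$. One tuning-free score attains the limit.
(ii) We find the exact limit for such outputs when validity under PRDS is required. Indicator scores tuned to the distribution approach it.
(iii) Under independence, outputs that ignore the p-value order can do better, and we find their exact limit too.
(iv) If the nulls may be assumed independent and exactly uniform, a nonmonotone score matches oracle BH.
For averaged scores we also prove a finite-sample, pointwise form of the barrier in (i).
\end{abstract}
\noindent\textbf{Keywords:} false discovery rate; e-closure; anchoring; adaptivity; lower bounds.

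\section{Introduction}
Fix p-values $p_1,\ldots,p_m$ and a level $\alpha\in(0,1)$. For $R,S\subseteq[m]$ put $\FDP_S(R)=|R\cap S|/(|R|\vee1)$. Let $B$ be the BH rejection set \citep{BH1995} and $b=|B|$. The Anchored-BH procedure of \citet{Ramdas2026} takes an auxiliary e-value $F_S$ for each intersection hypothesis and applies e-closure \citep{Xu2025} to $E_S=\FDP_S(B)/\alpha+(1-|S|/m)F_S$. A set $R$ is then \emph{certified} when
\begin{equation}\label{eq:cert}
 \FDP_S(R)-\FDP_S(B)\le\alpha\left(1-\frac{|S|}m\right)F_S
 \qquad\text{for every }S\subseteq[m],
\end{equation}
where $F_\varnothing=F_{[m]}=0$. The output is a largest certified superset of $B$. It controls the false discovery rate (FDR) for superuniform nulls under positive regression dependence (PRDS). We write $r$ for the size of an output and $q=r-b$ for its number of additions.

The right side of \eqref{eq:cert} is the part of the error budget that BH leaves unused. One might therefore hope that a good $F_S$ would match \emph{oracle BH}, which divides $\alpha$ by the null proportion. Yet in Table~2 of \citet{Ramdas2026}, four different scores all have the same reported power as BH when half of the hypotheses are false. Proposition~B.1 there proves $q<b^2/(m-b)$ for averaged scores. That bound allows the discoveries to double when $b$ is near $m/2$, and it leaves other e-values open. We optimize over all auxiliary e-values.

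\paragraph{Setting.}
Each $F_S\ge0$ may depend on all the p-values, on their distribution and on external randomness. We assume neither symmetry nor monotonicity. Call the family $(F_S)$
\begin{itemize}
\item \emph{independence-valid} if $\E F_S\le1$ whenever the p-values are independent and those in $S$ are superuniform;
\item \emph{PRDS-valid} if $\E F_S\le1$ whenever the p-values in $S$ are superuniform and, for each $i\in S$ and increasing set $D$, the map $t\mapsto\Prob(p\in D\mid p_i\le t)$ is nondecreasing.
\end{itemize}
The second condition is the one under which Anchored-BH was introduced, and it implies the first. By coupling, the first also holds for every score that is nonincreasing in $(p_i)_{i\in S}$ and valid for independent uniform nulls.

We evaluate procedures on i.i.d.\ p-values with distribution function $G$. Throughout, $G$ has a nonincreasing density $g$ on $(0,1)$ with
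\begin{equation}\label{eq:model}
 \pi:=g(1-)>0,\qquad g(0+)>1/\alpha.
\end{equation}
Thus $\pi$ is the largest weight of a uniform component in $G$, the identifiable null proportion. The second condition makes BH reject a positive fraction \citep{Chi2007}. Define
\[
 \beta(\gamma)=\max\{x\in[0,1]:G^{-1}(x)\le\gamma x\},\qquad
 \beta=\beta(\alpha),\qquad \delta=\max\{1-\pi,\beta\}.
\]
In the limit, BH rejects the fraction $\beta$ and oracle BH the fraction $\beta(\alpha/\pi)$.

A \emph{prefix} consists of the $r$ smallest p-values for some $r\ge b$. For scores sharing the p-value ordering, a largest certified superset can always be chosen to be a prefix \citep[Proposition~A.1]{Ramdas2026}. A sequence of families, one for each $m$, \emph{reaches} $x$ if it certifies a prefix of size at least $xm$ with probability tending to one. The \emph{prefix limit} of a class of families is the supremum of the values reached within that class. The \emph{superset limit} allows arbitrary supersets of $B$ instead.

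\begin{theorem}[The odds level]\label{thm:main}
Under \eqref{eq:model}, the prefix limit of independence-valid families is
\begin{equation}\label{eq:main}
 \rI=\max\left\{\frac{\beta}{1-\alpha\delta}\wedge1,\;
 \beta\!\left(\frac{\alpha\delta}{1-\delta}\right)\right\}.
\end{equation}
A single family, depending only on $m$ and $\alpha$, reaches every $x<\rI$ for every such $G$. Moreover, the largest certified prefix of any independence-valid family satisfies
\begin{equation}\label{eq:mean}
 \limsup_{m\to\infty}\E\min\left\{\frac q{r\vee1},\,\alpha(1-\delta)\right\}\le\alpha\delta.
\end{equation}
\end{theorem}

When $\beta\le1-\pi$, the level in \eqref{eq:main} is $\alpha(1-\pi)/\pi$: the nominal level times the odds of a nonnull. This is the oracle level \emph{minus} $\alpha$. If $\delta\le1/2$, the odds level is no better than BH's own, and
\begin{equation}\label{eq:barrier}
 \rI=\frac\beta{1-\alpha\delta}\le\frac\beta{1-\alpha/2}.
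\end{equation}
At $\alpha=0.05$, no independence-valid score then secures a prefix $2.6\%$ larger than BH's.

The reason is that the same data distribution can be generated with the nulls in different places. We put no nulls below BH's cutoff, and as many as superuniformity permits just above it. BH then makes essentially no false discoveries, but its share of the budget has already been set aside. A prefix of size $xm$ must be paid for by the auxiliary term alone:
\[
 \frac{\min\{x-\beta,\ (1-\delta)G^{-1}(x)\}}{x}\le\alpha\delta .
\]
Solving for $x$ gives \eqref{eq:main}.

\paragraph{Summary of main contributions.}
Section~\ref{sec:relabel} turns this calculation into a finite-sample inequality and derives the upper bounds. Section~\ref{sec:ind} builds the score that attains $\rI$, finds the superset limit $\rA$, and treats exactly uniform nulls. Section~\ref{sec:prds} finds the prefix limit $\rP$ of PRDS-valid families and proves a pointwise barrier for averaged scores. It also shows that the threshold $1/2$ is sharp under PRDS, and that joint calibration escapes \eqref{eq:barrier}. Table~\ref{tab:example} gives one example in closed form.

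\begin{table}[ht]
\centering\small
\caption{The case $G(t)=\sqrt t$ and $\alpha<1/2$, in which $\pi=\delta=1/2$ and $\beta=\alpha$. The first three rows are exact limits. The last row is approached by an explicit score and equals oracle BH.}\label{tab:example}
\begin{tabular}{@{}lllr@{}}
\toprule
Validity required of $F_S$ & Output & Rejected fraction & Gain at $\alpha=0.05$\\
\midrule
PRDS, superuniform & prefix & $4\alpha(1-\alpha)/(4-5\alpha)$ & $1.3\%$\\
Independent, superuniform & prefix & $2\alpha/(2-\alpha)$ & $2.6\%$\\
Independent, superuniform & any superset & $4\alpha/3$ & $33.3\%$\\
Independent, exactly uniform & prefix & $2\alpha$ & $100\%$\\
\bottomrule
\end{tabular}
\end{table}

The closest earlier result is Proposition~B.1 of \citet{Ramdas2026}, whose counting argument we extend in Section~\ref{sec:pointwise}. \citet[Proposition~18]{Goeman2026} proves a limitation of closed BH below $\sqrt m$ rejections. \citet{BR2009} noted that one of their two-stage procedures under dependence gains only after more than half of the hypotheses are rejected. All three statements concern particular constructions. Our building blocks include the BH limit of \citet{GW2002}, posterior null probabilities \citep{Efron2001}, and latent-variable PRDS models \citep{BY2001}. Our construction uses a null-count bound of the type found in \citet{Storey2002,GW2004,MR2006}.

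\paragraph{Caveat.}
The upper bounds concern anchors whose $F_S$ is an e-value by itself, not all improvements of BH. They show that the probability of exceeding a limit by a fixed amount stays below one, with an explicit bound; they do not show that it vanishes. Matching oracle BH under independence is not new in itself \citep{STS2004}. The last row of Table~\ref{tab:example} serves to identify which assumption causes the barrier.

\section{Upper bounds by relabeling the nulls}\label{sec:relabel}
\subsection{Notation and the BH limit}
Write $N_S(t)=|\{i\in S:p_i\le t\}|$ and $N(t)=N_{[m]}(t)$. The quantile function $G^{-1}$ is continuous and convex, with $G^{-1}(0)=0$, $G^{-1}(1)=1$ and slope less than $\alpha$ at zero. Hence $0<\beta<1$, and $G^{-1}(x)-\alpha x$ is negative on $(0,\beta)$, zero at $\beta$ and positive on $(\beta,1]$. Uniform convergence of sample quantiles gives $b/m\to\beta$ in probability. Also,
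\begin{equation}\label{eq:strict}
 G^{-1}(x)/x\quad\text{is strictly increasing on }[\beta,1].
\end{equation}
Indeed, equal values at two points would make the convex function $G^{-1}$ linear on $[0,\beta]$, which it is not.

For $b\ge1$, a candidate $R\supseteq B$ and an intersection $S$, put $n=|S|$, $a=|S\cap B|$ and $j=|S\cap(R\setminus B)|$. Since $j\le q$ and $b-a\le m-n$,
\begin{equation}\label{eq:counts}
 \FDP_S(R)-\FDP_S(B)=\frac jr-\frac{qa}{br}
 \le\frac jr\cdot\frac{b-a}b\le\frac jr\min\left\{1,\frac{m-n}b\right\}.
\end{equation}
In particular the constraint at $S=[m]$ holds, and we do not check it again.

\subsection{The relabeling inequality}
Let $0<z<1$ and $c\ge1-z$. A \emph{$(z,c)$-profile} is a nondecreasing $1$-Lipschitz function $K$ on $[0,1]$ with
\[
 K(0)=0,\qquad K(1)=1-z,\qquad K\le cG^{-1}.
\]
One should think of $mK(x)$ as the number of nulls among the $xm$ smallest p-values. Fix a version of $K'$ with values in $[0,1]$, nondecreasing if $K$ is convex. Put $h_i=K'(G(p_i))$ and $\bar h(R)=\sum_{i\in R}h_i/(|R|\vee1)$.

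\begin{lemma}[Relabeling]\label{lem:relabel}
Let $K$ be a $(z,c)$-profile. Suppose that $(F_S)$ is PRDS-valid, or that it is independence-valid and $c=1-z$. For every $m$ and every measurable choice of a certified set $R$,
\[
 \E\{\bar h(R)-\bar h(B)\}\le\frac{\alpha zc}{1-z}.
\]
\end{lemma}
\begin{proof}
Given the p-values and any external randomness, include each $i$ in a random set $S$ independently with probability $h_i$. The pairs $(p_i,\ind\{i\in S\})$ are i.i.d. Since $G(p_i)$ is uniform,
\[
 \Prob(i\in S)=1-z,\qquad \Prob(i\in S,\ p_i\le t)=K(G(t))\le ct.
\]
So, conditionally on $S$, the p-values are independent, and $\Prob(p_i\le t\mid S)\le t/\varepsilon$ for $i\in S$, where $\varepsilon=(1-z)/c$.

We claim that $\E(F_S\mid S)\le1/\varepsilon$. For $\varepsilon=1$ this is independence-validity. Otherwise work conditionally on $S$ and toss an independent coin. With probability $\varepsilon$ set $p'=p$. With the remaining probability obtain $p'$ from $p$ by setting all coordinates in $S$ to one. Those coordinates of $p'$ are superuniform. For $i\in S$, $t<1$ and increasing $D$,
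\[
 \Prob(p'\in D\mid p_i'\le t)=\Prob(p\in D\mid p_i\le t).
\]
By independence this is nondecreasing in $t$ and at most $\Prob(p\in D)$. The value at $t=1$ is $\Prob(p'\in D)\ge\Prob(p\in D)$, because $p'\ge p$. Thus $p'$ is PRDS on $S$, and $1\ge\E F_S(p')\ge\varepsilon\,\E F_S(p)$. This proves the claim.

Condition \eqref{eq:cert} holds at every subset, including the random one. Its left side has conditional mean $\bar h(R)-\bar h(B)$ given the p-values and the external randomness. Its right side has mean at most $\alpha\,\E(1-|S|/m)/\varepsilon=\alpha z/\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:relabel}
In Lemma~\ref{lem:relabel}, suppose also that $K$ vanishes on $[0,\beta]$. Let $mX_m$ be the size of the largest certified prefix. Then, with $0/0=0$,
\begin{equation}\label{eq:asym}
 \limsup_{m\to\infty}\E\frac{K(X_m)}{X_m}\le\frac{\alpha zc}{1-z}.
\end{equation}
If $K$ is convex, the same holds for a largest certified superset of $B$.
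\end{corollary}
\begin{proof}
The nondecreasing functions $x\mapsto m^{-1}\sum_ih_i\ind\{G(p_i)\le x\}$ converge to the continuous function $K$ by the law of large numbers, hence uniformly. Also $\max_k|G(p_{(k)})-k/m|\to0$ in probability. So the sum of $h_i$ over the $k$ smallest p-values is $mK(k/m)+o_P(m)$, uniformly in $k$. As $X_m\ge b/m\to\beta>0$, we get $\bar h(B)=o_P(1)$ and $\bar h(R)=K(X_m)/X_m+o_P(1)$. All these quantities lie in $[0,1]$, so \eqref{eq:asym} follows. If $K$ is convex, $h_i$ is nondecreasing in $p_i$, and a prefix minimizes $\bar h$ among sets of its size.
\end{proof}

\subsection{The least favorable profiles}
For $z\in[\beta,1)$ put
\[
 c_z=\max_{0<t\le1}\frac{G(t)-z}t\ \ge1-z.
\]
Let $t_z$ be a maximizer and $y_z=G(t_z)=z+c_zt_z>\beta$. If $z\ge\delta$, then $G(t)\le1-\pi(1-t)\le z+(1-z)t$. In that case $c_z=1-z$, and we take $t_z=1$. Define
\[
 \Lambda_z(x)=\min_{0\le y\le x}\{c_zG^{-1}(y)+x-y\}
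 =\begin{cases}c_zG^{-1}(x),&x\le y_z,\\ x-z,&x\ge y_z,\end{cases}
 \qquad K_z(x)=\min\{(x-\beta)_+,\Lambda_z(x)\}.
\]
The two forms of $\Lambda_z$ agree because the convex function $c_zG^{-1}(y)-y$ attains its minimum $-z$ at $y_z$. The first form shows that $\Lambda_z(x)-x$ is nonincreasing and that $\Lambda_z\le c_zG^{-1}$. The second shows that $\Lambda_z$ increases from $0$ to $1-z$. Hence $K_z$ is a $(z,c_z)$-profile vanishing on $[0,\beta]$.

By \eqref{eq:strict}, both $\Lambda_z(x)/x$ and $K_z(x)/x$ are strictly increasing on $[\beta,1]$. Set
\begin{equation}\label{eq:rhoz}
 \rho_z=\max\left\{x\in[\beta,1]:\frac{K_z(x)}x\le\frac{\alpha zc_z}{1-z}\right\}.
\end{equation}
Corollary~\ref{cor:relabel} and Markov's inequality give
\begin{equation}\label{eq:markov}
 \limsup_{m\to\infty}\Prob(X_m\ge x)\le\frac{\alpha zc_z}{1-z}\cdot\frac x{K_z(x)}<1
 \qquad(\rho_z<x\le1).
\end{equation}
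This holds at every $z\in[\beta,1)$ for PRDS-valid families, and at $z=\delta$ for independence-valid families.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Since $c_\delta=1-\delta$ and $y_\delta=1$, the inequality defining $\rho_\delta$ is
\[
 \min\{1-\beta/x,\ (1-\delta)G^{-1}(x)/x\}\le\alpha\delta.
\]
Hence $\rho_\delta=\rI$, and \eqref{eq:markov} shows that no larger value is reached. Next, $G^{-1}(x)\ge\alpha x$ for $x\ge\beta$, so $K_\delta(x)/x\ge\min\{1-\beta/x,\alpha(1-\delta)\}$ for all $x\in(0,1]$. Combining this with $q/r=1-\beta/X_m+o_P(1)$ and \eqref{eq:asym} proves \eqref{eq:mean}.
\end{proof}

\section{Optimal anchors under independence}\label{sec:ind}
\subsection{A tuning-free score}
The upper bound comes from intersections that look superuniform. We give these a score close to one, and give all others a score so large that their constraints are automatic. Put
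\[
 L=\log(2m^4/\alpha),\quad \lambda=\sqrt{8L/m},\quad \eta=1+\sqrt{mL/2},\quad
 D_S(k,t)=\sum_{i\in S\cap[k]}(\ind\{p_i\le t\}-t),
\]
and define
\begin{equation}\label{eq:score}
 F_S^*=1-\frac1m+\frac1{m^3}\sum_{k=1}^m\sum_{l=1}^m\exp\{\lambda D_S(k,l/m)-L\}.
\end{equation}
A variable $Y$ with range of length one satisfies $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2/8}$ \citep{Hoeffding1963}. Since $m\lambda^2/8=L$, the family $(F_S^*)$ is independence-valid. Its anchor therefore controls FDR in finite samples for independent p-values with superuniform nulls, by the proof of \citet[Theorem~1.1]{Ramdas2026}.

Write $\alpha'=\alpha(1-1/m)$ and
\[
 \hat n_k=\inf_{0\le t<1}\frac{k-N_{[k]}(t)+\eta}{1-t},\qquad
 s_k=\min\{\hat n_k,\ |[k]\setminus B|\}.
\]

\begin{lemma}[A scalar certificate]\label{lem:scalar}
Let $b\ge1$, $k\in[m]$ and $\alpha b/m\le u\le1$. The set $R=B\cup\{i\le k:p_i\le u\}$ is certified by \eqref{eq:score} if
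\begin{equation}\label{eq:scalar}
 \min\{q,\ s_ku+\eta\}\le\alpha'\left(1-\frac{s_m}m\right)r.
\end{equation}
\end{lemma}
\begin{proof}
Fix a nonempty $S\ne[m]$. Suppose first that $D_S(k',t)>\eta$ for some $k'\in[m]$ and $t\in[0,1]$. Rounding $t$ up to a grid point $l/m$ lowers $D_S$ by at most one. So some exponent in \eqref{eq:score} exceeds $\lambda\sqrt{mL/2}-L=L$. Then $F_S^*\ge m/\alpha$, and the right side of \eqref{eq:cert} is at least one.

Otherwise, writing $n_{k'}=|S\cap[k']|$, we have $N_{S\cap[k']}(t)\le n_{k'}t+\eta$ for all $k'$ and $t$. Also $n_{k'}\le N_{S\cap[k']}(t)+k'-N_{[k']}(t)$. Together these give $n_{k'}\le\hat n_{k'}$. At least $(n_k-|[k]\setminus B|)_+$ members of $S\cap[k]$ lie in $B$, and they all have p-values at most $u$. Hence
\[
 j\le n_ku+\eta-(n_k-|[k]\setminus B|)_+\le s_ku+\eta.
\]
As $j\le q$ too, \eqref{eq:scalar} gives $j/r\le\alpha'(1-s_m/m)$.

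If $n\le s_m$, then \eqref{eq:counts} is at most $\alpha'(1-n/m)$. If $n>s_m$, then $s_m=m-b$, because $n\le\hat n_m$. So $j/r\le\alpha'b/m$, and \eqref{eq:counts} is again at most $\alpha'(1-n/m)$. Since $F_S^*\ge1-1/m$, condition \eqref{eq:cert} holds.
\end{proof}

With $k=m$, one sort and one scan find the largest prefix passing \eqref{eq:scalar}, in $O(m\log m)$ time.

\begin{proof}[Proof of attainment in Theorem~\ref{thm:main}]
Suppose $k/m$ has a positive limit. For fixed $t<1$ we have $\hat n_k/k\le\{1-G(t)\}/(1-t)+o_P(1)$, and this ratio tends to $\pi$ as $t\uparrow1$. Also $|[k]\setminus B|/k\to1-\beta$ in probability. Therefore
\begin{equation}\label{eq:sk}
 \hat n_k/k\le\pi+o_P(1),\qquad s_k/k\le1-\delta+o_P(1).
\end{equation}
Fix $x\in(\beta,\rI)$ and take $k=m$, $u=G^{-1}(x)$. Then $r/m\to x$. After division by $m$, the left side of \eqref{eq:scalar} is at most $K_\delta(x)+o_P(1)$, and the right side is at least $\alpha\delta x-o_P(1)$. Strict monotonicity of $K_\delta(x)/x$ gives $K_\delta(x)<\alpha\delta x$. So this prefix is certified with probability tending to one.
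\end{proof}

\subsection{Outputs that ignore the p-value order}
The profile $K_\delta$ labels as null exactly the hypotheses that a prefix adds first. A procedure can avoid them in part by using a larger cutoff on only some of the indices.

Write $\Lambda=\Lambda_\delta=(1-\delta)G^{-1}$. Let $x^*$ minimize $\Lambda(y)/(y-\beta)$ over $(\beta,1]$, with minimum $\ell$. Taking $y=1$ shows that $\ell\le1$, and clearly $\ell>0$. Define
\[
 \check K(x)=\begin{cases}\ell(x-\beta)_+,&x\le x^*,\\ \Lambda(x),&x\ge x^*,\end{cases}
 \qquad \rA=\max\{x\in[\beta,1]:\check K(x)\le\alpha\delta x\}.
\]

\begin{theorem}[Arbitrary supersets]\label{thm:all}
Under \eqref{eq:model}, the superset limit of independence-valid families is $\rA$, and the single family \eqref{eq:score} attains it. If $\beta\le1-\pi$ and $\alpha<\pi$, then $\rA$ is strictly below the oracle fraction $\beta(\alpha/\pi)$.
\end{theorem}
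\begin{proof}
The line $\ell(x-\beta)$ lies below the convex function $\Lambda$ and touches it at $x^*$. So $\check K$ is a convex $(\delta,1-\delta)$-profile, and $\check K(x)/x$ is strictly increasing on $[\beta,1]$. Corollary~\ref{cor:relabel} and Markov's inequality give the upper bound.

For attainment, fix $x\in(\beta,\rA)$ and put $y=x\vee x^*$. Apply Lemma~\ref{lem:scalar} with $u=G^{-1}(y)$ and $k=\lceil m(x-\beta)/(y-\beta)\rceil$. Then $r/m\to x$. By \eqref{eq:sk},
\[
 \frac{s_ku+\eta}m\le\frac{x-\beta}{y-\beta}\Lambda(y)+o_P(1)=\check K(x)+o_P(1).
\]
Since $\check K(x)<\alpha\delta x$, condition \eqref{eq:scalar} holds with probability tending to one.

Under the last two assumptions, $\delta=1-\pi$ and $x_o=\beta(\alpha/\pi)\in(\beta,1)$ satisfies $\Lambda(x_o)=\alpha x_o$. Convexity of $\Lambda$ gives $\check K(x)\ge\Lambda(x)-\Lambda(\beta)$ on $[\beta,1]$. Hence $\check K(x_o)\ge\alpha x_o-\alpha\pi\beta>\alpha\delta x_o$.
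\end{proof}

For $G(t)=\sqrt t$ and $\alpha<1/2$, we have $\Lambda(x)=x^2/2$ and $x^*=\ell=2\alpha$, so $\rA=4\alpha/3$. The construction then draws its additions from only a third of the indices.

\subsection{Exactly uniform nulls}
Let $F_S^\pm$ be the average of \eqref{eq:score} and the same expression with $\lambda$ replaced by $-\lambda$. This score also rewards an intersection whose p-values are too \emph{large}.

\begin{proposition}\label{prop:uniform}
If the p-values in $S$ are independent and exactly uniform, then $\E F_S^\pm\le1$. Under \eqref{eq:model}, the family $(F_S^\pm)$ reaches every $x<\beta(\alpha/\pi)$.
\end{proposition}
\begin{proof}
The summands of $D_S$ now have mean zero, so Hoeffding's bound applies with either sign. Fix $x\in(\beta,\beta(\alpha/\pi))$ and let $T=G^{-1}(x)$, $R=\{i:p_i\le T\}$. By \eqref{eq:strict}, $\pi T/x<\alpha$.

If $|D_S(m,t)|>\eta$ for some $t$, round $t$ up or down according to the sign. As in Lemma~\ref{lem:scalar}, this gives $F_S^\pm\ge m/\alpha$, so the constraint holds. For every other $S$ we have $n\le\hat n_m$ and
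\[
 \FDP_S(R)-\FDP_S(B)\le\frac{nT+\eta}r-\frac{n\alpha b/m-\eta}b
 \le\frac{\pi T}x-\frac{\alpha n}m+o_P(1),
\]
uniformly in $S$, by \eqref{eq:sk}. With probability tending to one, this is at most $\alpha'(1-n/m)$ for all such $S$.
\end{proof}

\section{Optimal anchors under PRDS}\label{sec:prds}
\subsection{The exact prefix limit}
Independence supplied one constraint, at $z=\delta$. Under PRDS all $z\in[\beta,\delta]$ contribute, and together these constraints are sufficient.

\begin{theorem}[Anchored-BH under PRDS]\label{thm:prds}
Under \eqref{eq:model}, the prefix limit of PRDS-valid families is
\[
 \rP=\inf_{\beta\le z\le\delta}\rho_z,
\]
with $\rho_z$ as in \eqref{eq:rhoz}. Every $x<\rP$ is reached by indicator scores $F_S=N_S(\tau_n)/(n\tau_n)$, $n=|S|$, whose thresholds are deterministic but depend on $G$ and $x$. If $\delta\le1/2$, then
\begin{equation}\label{eq:prdsexplicit}
 1-\frac\beta\rP=\alpha\min_{\beta\le z\le\delta}\frac{zc_z}{1-z}.
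\end{equation}
\end{theorem}
\begin{proof}
The upper bound is \eqref{eq:markov}. Indicator scores with deterministic thresholds are valid under any dependence. Fix $x\in(\beta,\rP)$ and put $T=G^{-1}(x)$, $R=\{i:p_i\le T\}$. Since $r/m\to x$, it suffices to certify $R$ with probability tending to one.

There is an $\epsilon>0$ such that
\begin{equation}\label{eq:margin}
 (1+\epsilon)\frac{K_z(x)}x\le\frac{\alpha zc_z}{1-z}\qquad(\beta\le z<1).
\end{equation}
On $[\beta,\delta]$ this follows from compactness: both sides are continuous in $z$, and the inequality is strict for $\epsilon=0$. For $z>\delta$ it follows from the case $z=\delta$, because $K_z\le K_\delta$ and the right side is $\alpha z$. Next,
\begin{equation}\label{eq:unif}
 N(t_z)-zm=\{1+o_P(1)\}\,mc_zt_z\qquad\text{uniformly in }z\in[\beta,1).
\end{equation}
For $z\ge\delta$ there is no error term. For $z<\delta$ use the Glivenko--Cantelli theorem and $c_zt_z\ge(1-\delta)\alpha\beta$.

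Given $1\le n<m$, put $z=1-n/m$. Every $S$ of size $n$ has $N_S(t)\ge N(t)-zm$. We choose $\tau_n$ by the first applicable case below and check that \eqref{eq:counts} is at most $\alpha zF_S$. All error terms are uniform in $S$, and the margin in \eqref{eq:margin} absorbs them.

\emph{Case 1: $z<\beta$.} Take $\tau_n=t_\beta$. Then
\[
 F_S\ge\frac{N(t_\beta)-zm}{(1-z)mt_\beta}
 \ge\frac{N(t_\beta)-\beta m}{(1-\beta)mt_\beta}
 =\{1+o_P(1)\}\frac{c_\beta}{1-\beta}.
\]
On the other side, \eqref{eq:counts} is at most $zmq/(br)=\{1+o_P(1)\}z(x-\beta)/(\beta x)$. Since $K_\beta(x)=x-\beta$, inequality \eqref{eq:margin} at $\beta$ gives the constraint.

\emph{Case 2: $K_z(x)=c_zT$.} Take $\tau_n=T$. By \eqref{eq:margin}, $\alpha z/(nT)\ge(1+\epsilon)/(mx)\ge1/r$. Also $N_S(T)\ge j$. So $\alpha zF_S\ge j/r$.

\emph{Case 3: $K_z(x)=x-\beta$.} Take $\tau_n=t_z$. By \eqref{eq:unif} and \eqref{eq:margin},
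\[
 \alpha zF_S\ge\{1+o_P(1)\}\frac{\alpha zc_z}{1-z}\ge\frac qr\ge\frac jr.
\]

\emph{Case 4: $x>y_z$ and $K_z(x)=x-z$.} Take $\tau_n=t_z<T$. Here $z<\delta$, so $x-z\ge c_zt_z$ is bounded away from zero. We have $j\le N_S(t_z)+r-N(t_z)$ and $N_S(t_z)\ge N(t_z)-zm>0$. Therefore
\[
 \frac jr\le\frac{N_S(t_z)}r\cdot\frac{r-zm}{N(t_z)-zm}
 =\{1+o_P(1)\}\frac{N_S(t_z)}{mt_z}\cdot\frac{x-z}{xc_z}\le\alpha zF_S,
\]
again by \eqref{eq:margin}. This proves attainment.

Finally let $\delta\le1/2$. For $z\in[\beta,\delta]$ and $x>\beta$,
\[
 \frac{\Lambda_z(x)}x>\frac{\Lambda_z(\beta)}\beta=\alpha c_z\ge\frac{\alpha zc_z}{1-z}.
\]
So the inequality in \eqref{eq:rhoz} reduces to $1-\beta/x\le\alpha zc_z/(1-z)$. Since $\rP\le\rI<1$ by \eqref{eq:barrier}, this gives \eqref{eq:prdsexplicit}.
\end{proof}

Thus, for a given $G$, pilots, hinges and cap calibration cannot raise the prefix limit above that of well-chosen indicators. For $G(t)=\sqrt t$ we have $c_z=1/(4z)$ when $z\le1/2$. The minimum in \eqref{eq:prdsexplicit} is then at $z=\alpha$, which gives the first row of Table~\ref{tab:example}.

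\subsection{A pointwise barrier for averaged scores}\label{sec:pointwise}
Call $F_S$ an \emph{averaged score} if it is a convex mixture of zero and the values $N_S(t)/(|S|t)$, $t>0$. The thresholds and weights may depend on the data. This includes the pilot, staircase and unboosted hinge scores of \citet{Ramdas2026}. Let
\[
 \sigma_n=\min_{1\le k\le n}\frac{n\,p_{(m-n+k)}}k
\]
be the \citet{Simes1986} combination of the $n$ largest p-values.

\begin{proposition}\label{prop:pointwise}
Suppose every $F_S$ is an averaged score. For every p-value vector with $1\le b\le m/2$, every certified superset of $B$ satisfies
\begin{equation}\label{eq:pointwise}
 \frac qr\le\alpha\min_{m/2\le n\le m-b}\frac{1-n/m}{\sigma_n}.
\end{equation}
\end{proposition}
\begin{proof}
Assume $q\ge1$ and fix $n$ in the stated range with $n\ge q$. Let $S$ consist of the $q$ additions and the indices of the $n-q$ largest p-values outside $R$. Its constraint is $q/r\le\alpha(1-n/m)F_S$.

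Fix $t>0$ with $k=N_S(t)\ge1$. If one of those $n-q$ p-values is at most $t$, then so is every p-value outside $S$. In that case $p_{(m-n+k)}\le t$ and $k/(nt)\le1/\sigma_n$. Otherwise all $k$ counted indices are additions, and $p_{(b+k)}\le t$. Maximality of $b$ then gives
\[
 \frac k{nt}\le M:=\max_{1\le l\le q}\frac l{np_{(b+l)}}
 <\max_{1\le l\le q}\frac{ml}{n\alpha(b+l)}=\frac{mq}{n\alpha r}.
\]
Thus $F_S\le\max\{M,1/\sigma_n\}$. Since $n\ge m/2$, we have $\alpha(1-n/m)M<q/r$. The constraint therefore forces $q/r\le\alpha(1-n/m)/\sigma_n$.

It remains to remove the restriction $n\ge q$. It holds for $n=m-b$, where maximality of $b$ gives $\sigma_n>\alpha$. That case yields $q/r<b/m\le1/2$. So $q<b\le m/2$, and every $n$ in the range qualifies.
\end{proof}

The endpoint $n=m-b$ recovers the earlier bound $q<b^2/(m-b)$. When $n/m\to1-z$ with $z\in[\beta,1)$, we have $\sigma_n\to(1-z)/c_z$ in probability. So \eqref{eq:pointwise} is the sample version of the exact formula \eqref{eq:prdsexplicit}.

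\subsection{The threshold one half and joint calibration}
The gain in \eqref{eq:barrier} vanishes as $\alpha\to0$. We show that this can fail for every $\pi<1/2$, even under PRDS. It can also fail for $\pi\ge1/2$ if the two terms of $E_S$ are calibrated together.

For the second point we use the band anchor of \citet[Proposition~B.2]{Ramdas2026}. Let $T_0=\alpha b/m$ and fix $\kappa_n\ge m/n$. That result says that the $E_S$ remain e-values under PRDS when $F_S$ is replaced by
\[
 \frac{N_S(\kappa_nT_0)-N_S(T_0)}{n(\kappa_n-1)T_0}\qquad(\text{zero if }b=0),
\]
although this ratio need not be an e-value itself.

\begin{proposition}\label{prop:examples}
Fix $\pi\in(0,1)$ and $0<v<1-\pi$. For $\alpha<v$ let $G(t)=\pi t+\min\{1-\pi,\sqrt{vt/\alpha}\}$.
\begin{enumerate}
\item[(a)] If $v>1/2$, then $\liminf_{\alpha\to0}\rP/\beta>1$.
\item[(b)] If $\pi\ge1/2$, then $\rI/\beta\to1$ as $\alpha\to0$. However, a band anchor reaches some $x_\alpha$ with $\liminf_{\alpha\to0}x_\alpha/\beta>1$.
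\end{enumerate}
\end{proposition}
\begin{proof}
This $G$ satisfies \eqref{eq:model}. From $G(\alpha v)\ge v$ and $\beta=G(\alpha\beta)\le\alpha\beta+\sqrt{v\beta}$ we get $v\le\beta\le v/(1-\alpha)^2$. Hence $\beta\to v$.

(a) Put $x=\min\{1-\pi,v^2/(1-v)\}>v$, so that $x>\beta$ for small $\alpha$. Since $G^{-1}(x)\le\alpha x^2/v$, every $z\ge\beta\ge v$ satisfies
\[
 \frac{K_z(x)}x\le\frac{\alpha c_zx}v\le\frac{\alpha c_zv}{1-v}\le\frac{\alpha c_zz}{1-z}.
\]
Thus $\rP\ge x$.

(b) For small $\alpha$ we have $\delta\le1/2$, so \eqref{eq:barrier} applies. For the band anchor take $\kappa=1+v/2$, $\kappa_n=\max\{\kappa,m/n\}$ and $R=\{i:p_i\le\kappa T_0\}$. The right side of \eqref{eq:cert} is then at least
\[
 \frac jb\min\left\{1,\frac{m-n}{n(\kappa-1)}\right\}.
\]
This bounds \eqref{eq:counts} whenever $r\ge(\kappa-1)m$, which has probability tending to one. Finally, $r/m\to G(\kappa\alpha\beta)\ge\min\{1-\pi,v\sqrt\kappa\}>v$.
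\end{proof}

\section{Discussion}
A separately calibrated anchor sets aside BH's full share of the budget, even for conservative nulls on which BH spends nothing. Its additions must be financed by the nonnull share alone. This explains why the odds $\delta/(1-\delta)$ appear, and why the behavior changes at one half. For $\delta\le1/2$, better score design cannot secure prefixes with more than a share $\alpha/2$ of additions. Larger gains become possible if one gives up the p-value order (Theorem~\ref{thm:all}), validity for conservative nulls (Proposition~\ref{prop:uniform}), or separate calibration (Proposition~\ref{prop:examples}). The last option keeps both the PRDS guarantee and BH's certificate, so the barrier is not a cost of retaining BH.

Two questions about PRDS-valid families remain open here: their superset limit, and whether one family attains $\rP$ for every $G$. The proof of Lemma~\ref{lem:relabel} uses no property of $B$, so it also constrains anchors of other baselines with the coefficient $1-|S|/m$. We have not determined their exact limits.

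\end{document}
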